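\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{A Short Convergence Proof for the Lopsided HSS Iterative Method
for a Class of Complex Symmetric Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the convergence theorem of Zhang and Wang
for the lopsided HSS (LHSS) iteration and for its preconditioned form (PLHSS).
The coefficient matrix is $W+\iu T$, where $W$ is real symmetric positive
definite and $T$ is real symmetric, nonsingular and possibly indefinite. The
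preconditioner is real symmetric positive definite. One substitution shows that
each eigenvalue of the iteration matrix equals $(1+\iu\alpha t)/(1+\alpha w)$,
where $\alpha>0$ is the iteration parameter and $w$, $t$ are Rayleigh quotients
of $W^{-1}$, $T^{-1}$. Taking the modulus gives the theorem, with no matrix norm,
diagonalization or matrix square root. The same formula shows that the method
converges for every $\alpha>0$ if and only if $\rho(T^{-1}W)\le1$.
\end{abstract}

\section{Introduction}

This note concerns the iterative solution of
\begin{equation}\label{equ:system}
Ax=b,\qquad A=W+\iu T\in\mathbb{C}^{n\times n}.
\end{equation}
Throughout, $W\in\mathbb{R}^{n\times n}$ is symmetric positive definite and
$T\in\mathbb{R}^{n\times n}$ is symmetric and nonsingular. The case of an
indefinite $T$ occurs in time-harmonic wave problems. For this case Zhang and
Wang \cite{ZW} proposed the LHSS and PLHSS methods, both of which solve a system
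with $T$ at each step. Their main theorem \cite[Theorems 2.1 and 3.1]{ZW} bounds
the spectral radius of the iteration matrix in terms of two extreme eigenvalues,
and finds the parameters for which the bound is less than one.

These methods descend from the Hermitian and skew-Hermitian splitting (HSS)
method of Bai, Golub and Ng \cite{HSS}. Lopsided variants, in which only one of
the two half-steps is shifted, were studied by Li, Huang and Liu \cite{LHL}, by
Li, Yang and Wu \cite{LPMHSS}, and by Greif and He \cite{GH}. The proof in
\cite{ZW}, which is the only earlier proof of the theorem known to us, follows
the pattern of \cite{HSS}. It passes to a similar matrix, bounds the spectral
radius by a norm, splits that norm into two factors, diagonalizes each factor,
and maximizes two scalar functions. With a preconditioner $V$, all matrices are
first transformed by $V^{-1/2}$. A compact version of this norm argument, for the
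scheme that shifts the other half-step, is given in \cite[Theorem 2.1]{GH}.

Another familiar technique is to multiply an eigenvalue equation by the conjugate
transpose of the eigenvector. It is used, for example, by Simoncini and Benzi
\cite{SB} for the HSS preconditioner of saddle point problems, and by Makhdomi
and Salkuyeh \cite[Theorem 1]{MS} for a block splitting of complex symmetric
systems. The obstacle to using it here is that the PLHSS splitting matrices
\cite[Section 4]{ZW} contain the product $WV^{-1}T$, whose quadratic form need
not be real.

Our observation is that this product disappears when the eigenvalue equation is
written in terms of $V^{-1}$, $W^{-1}$ and $T^{-1}$. One inner product then gives
an exact formula for the eigenvalue, which replaces the whole chain of norm
estimates. The only tool needed is Rayleigh's principle:
\begin{itemize}
\item[(R)] If $S$ and $B$ are real symmetric and $B$ is positive definite, then
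the minimum and the maximum of the real quotient $y^{*}Sy/y^{*}By$ over
$0\ne y\in\mathbb{C}^{n}$ are the smallest and the largest eigenvalue of
$B^{-1}S$.
\end{itemize}
(Each eigenvalue is the value of the quotient at an eigenvector. Conversely, if
an extremum $m$ is attained at $y$, then $S-mB$ is semidefinite and its form
vanishes at $y$, so $Sy=mBy$.)

The note is arranged as follows. Section \ref{sec:2} proves the theorem for the
LHSS method. Section \ref{sec:3} proves it for the PLHSS method and deduces the
exact criterion for unconditional convergence. Section \ref{sec:4} gives two
examples, and Section \ref{sec:5} concludes.

\section{Lopsided HSS iteration method}\label{sec:2}

Given $\alpha>0$ and $x^{(0)}\in\mathbb{C}^{n}$, the LHSS method of \cite{ZW}
computes
\begin{equation}\label{equ:iter}
\left\{
\begin{aligned}
(\alpha I+W)\,x^{(k+\frac12)}&=(\alpha I-\iu T)\,x^{(k)}+b,\\
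T\,x^{(k+1)}&=\iu W x^{(k+\frac12)}-\iu b,
\end{aligned}
\right.\qquad k=0,1,2,\ldots
\end{equation}
The solution of \eqref{equ:system} is fixed by both half-steps, so a full step
multiplies the error by
\[
G(\alpha)=\iu T^{-1}W(\alpha I+W)^{-1}(\alpha I-\iu T).
\]
The method is called convergent if its iterates tend to the solution for every
$x^{(0)}$. This happens exactly when the spectral radius $\rho(G(\alpha))$ is
less than one.

\begin{thm}[{Zhang and Wang \cite[Theorem 2.1]{ZW}}]\label{thm:iter}
Let $W\in\mathbb{R}^{n\times n}$ be symmetric positive definite, with largest
eigenvalue $\lambda_{\max}$. Let $T\in\mathbb{R}^{n\times n}$ be symmetric and
nonsingular, and let $\mu_{\min}$ be the smallest modulus of its eigenvalues.
Then, for every $\alpha>0$,
\[
\rho(G(\alpha))\le\sigma(\alpha):=
\frac{\lambda_{\max}}{\alpha+\lambda_{\max}}\cdot
\frac{\sqrt{\alpha^{2}+\mu_{\min}^{2}}}{\mu_{\min}}.
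\]
Moreover:
\begin{itemize}
\item[(i)] if $\lambda_{\max}\le\mu_{\min}$, then $\sigma(\alpha)<1$ for all
$\alpha>0$;
\item[(ii)] if $\lambda_{\max}>\mu_{\min}$, then $\sigma(\alpha)<1$ exactly when
\[
\alpha\in\mathcal{D}_{I}:=
\left(0,\frac{2\lambda_{\max}\mu_{\min}^{2}}
{\lambda_{\max}^{2}-\mu_{\min}^{2}}\right).
\]
\end{itemize}
The method \eqref{equ:iter} converges for all these values of $\alpha$.
\end{thm}

\begin{proof}
Let $G(\alpha)x=\zeta x$ with $x\ne0$, scaled so that $y=Tx$ satisfies
$y^{*}y=1$. Multiplying the eigenvalue equation by $(\alpha I+W)W^{-1}T$ gives
\begin{equation}\label{equ:pencil}
\zeta\,(I+\alpha W^{-1})\,y=(I+\iu\alpha T^{-1})\,y.
\end{equation}
By (R), the real numbers $w=y^{*}W^{-1}y$ and $t=y^{*}T^{-1}y$ satisfy
$w\ge1/\lambda_{\max}$ and $|t|\le1/\mu_{\min}$. Multiplying \eqref{equ:pencil}
by $y^{*}$, we get
\[
\zeta=\frac{1+\iu\alpha t}{1+\alpha w},\qquad\text{hence}\qquad
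|\zeta|\le\frac{\sqrt{1+\alpha^{2}/\mu_{\min}^{2}}}{1+\alpha/\lambda_{\max}}
=\sigma(\alpha).
\]
After squaring, $\sigma(\alpha)<1$ becomes
$\alpha(\lambda_{\max}^{2}-\mu_{\min}^{2})<2\lambda_{\max}\mu_{\min}^{2}$, which
gives (i) and (ii).
\end{proof}

The parameter that minimizes the bound can be found without differentiation.

\begin{thm}[{Zhang and Wang \cite[Theorem 2.2]{ZW}}]\label{thm:optimal}
In the setting of Theorem \ref{thm:iter}, the unique minimizer of $\sigma$ on
$(0,\infty)$ is $\alpha^{*}=\mu_{\min}^{2}/\lambda_{\max}$, and
\[
\sigma(\alpha^{*})=
\frac{\lambda_{\max}}{\sqrt{\lambda_{\max}^{2}+\mu_{\min}^{2}}}<1.
\]
\end{thm}

\begin{proof}
The Cauchy--Schwarz inequality for the vectors $(\alpha,\mu_{\min})$ and
$(\mu_{\min},\lambda_{\max})$ bounds the denominator of $\sigma(\alpha)$:
\[
\mu_{\min}(\alpha+\lambda_{\max})\le
\sqrt{\alpha^{2}+\mu_{\min}^{2}}\,\sqrt{\lambda_{\max}^{2}+\mu_{\min}^{2}}.
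\]
Equality holds exactly when the vectors are parallel, that is, when
$\alpha=\alpha^{*}$.
\end{proof}

\begin{remark}
Equation \eqref{equ:pencil} is also the eigenvalue equation of the single-step
HSS iteration $(\beta I+H)x^{(k+1)}=(\beta I-S)x^{(k)}+b$ of Li and Wu
\cite{SHSS}, with $H=W^{-1}$, $S=-\iu T^{-1}$ and $\beta=1/\alpha$. Thus
$G(\alpha)$ is similar to the iteration matrix of a one-step method for
$W^{-1}-\iu T^{-1}$. This explains why the two half-steps need no separate
estimates.
\end{remark}

\section{The preconditioned LHSS iteration method}\label{sec:3}

Let $V\in\mathbb{R}^{n\times n}$ be symmetric positive definite. The PLHSS method
is \eqref{equ:iter} with $\alpha V$ in place of $\alpha I$, and its iteration
matrix is
\[
G(V;\alpha)=\iu T^{-1}W(\alpha V+W)^{-1}(\alpha V-\iu T).
\]
The proof above applies with $V^{-1}$ in place of $I$ in \eqref{equ:pencil}. We
write it out so that the general theorem, which contains Theorem \ref{thm:iter},
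can be checked on its own.

\begin{thm}[{Zhang and Wang \cite[Theorem 3.1]{ZW}}]\label{thm:Piter}
Let $V,W\in\mathbb{R}^{n\times n}$ be symmetric positive definite, and let
$T\in\mathbb{R}^{n\times n}$ be symmetric and nonsingular. Let
$\tilde\lambda_{\max}$ be the largest eigenvalue of $V^{-1}W$, and let
$\tilde\mu_{\min}$ be the smallest modulus of an eigenvalue of $V^{-1}T$. Then,
for every $\alpha>0$,
\[
\rho(G(V;\alpha))\le\tilde\sigma(\alpha):=
\frac{\tilde\lambda_{\max}}{\alpha+\tilde\lambda_{\max}}\cdot
\frac{\sqrt{\alpha^{2}+\tilde\mu_{\min}^{2}}}{\tilde\mu_{\min}}.
\]
Moreover:
\begin{itemize}
\item[(i)] if $\tilde\lambda_{\max}\le\tilde\mu_{\min}$, then
$\tilde\sigma(\alpha)<1$ for all $\alpha>0$;
\item[(ii)] if $\tilde\lambda_{\max}>\tilde\mu_{\min}$, then
$\tilde\sigma(\alpha)<1$ exactly when
\[
\alpha\in\mathcal{D}_{V}:=
\left(0,\frac{2\tilde\lambda_{\max}\tilde\mu_{\min}^{2}}
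{\tilde\lambda_{\max}^{2}-\tilde\mu_{\min}^{2}}\right).
\]
\end{itemize}
The PLHSS method converges for all these values of $\alpha$.
\end{thm}

\begin{proof}
Let $G(V;\alpha)x=\zeta x$ with $x\ne0$, scaled so that $y=Tx$ satisfies
$y^{*}V^{-1}y=1$. Multiplying by $V^{-1}(\alpha V+W)W^{-1}T$ gives
\begin{equation}\label{equ:Ppencil}
\zeta\,(V^{-1}+\alpha W^{-1})\,y=(V^{-1}+\iu\alpha T^{-1})\,y.
\end{equation}
Multiplying by $y^{*}$, we get
\begin{equation}\label{equ:formula}
\zeta=\frac{1+\iu\alpha t}{1+\alpha w},\qquad
w=y^{*}W^{-1}y>0,\quad t=y^{*}T^{-1}y\in\mathbb{R}.
\end{equation}
The matrices $VW^{-1}$ and $VT^{-1}$ are the inverse transposes of $V^{-1}W$ and
$V^{-1}T$. So (R) with $B=V^{-1}$ gives $w\ge1/\tilde\lambda_{\max}$ and
$|t|\le1/\tilde\mu_{\min}$, and therefore $|\zeta|\le\tilde\sigma(\alpha)$.
After squaring, $\tilde\sigma(\alpha)<1$ becomes
$\alpha(\tilde\lambda_{\max}^{2}-\tilde\mu_{\min}^{2})
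<2\tilde\lambda_{\max}\tilde\mu_{\min}^{2}$, which gives (i) and (ii).
\end{proof}

Since $\tilde\sigma$ has the same form as $\sigma$, the proof of Theorem
\ref{thm:optimal} shows that it is smallest at
$\tilde\mu_{\min}^{2}/\tilde\lambda_{\max}$ and is less than one there. This is
\cite[Theorem 3.2]{ZW}.

The proof of the main theorem is now complete. In \eqref{equ:formula}, $w$ and
$t$ come from the same vector, so they can also be compared with each other. This
yields the following by-product.

\begin{thm}\label{thm:sharp}
In the setting of Theorem \ref{thm:Piter}, put $\xi=\rho(T^{-1}W)$.
\begin{itemize}
\item[(i)] The PLHSS method converges for all $\alpha>0$ if and only if
$\xi\le1$.
\item[(ii)] If $\xi>1$, it converges whenever
$0<\alpha<2\xi\tilde\mu_{\min}/(\xi^{2}-1)$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{equ:formula}, $|\zeta|<1$ is equivalent to $\alpha(t^{2}-w^{2})<2w$.
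By (R) with $S=T^{-1}$ and $B=W^{-1}$, we have $|t|\le\xi w$. If $\xi\le1$, then
$t^{2}-w^{2}\le0$, so the method converges for all $\alpha>0$. If $\xi>1$, then
\[
t^{2}-w^{2}\le(1-\xi^{-2})\,t^{2}\le(1-\xi^{-2})\,\frac{\xi w}{\tilde\mu_{\min}},
\]
which gives (ii). Finally, $G(V;\alpha)\to\iu T^{-1}W$ as $\alpha\to\infty$, so
$\rho(G(V;\alpha))\to\xi$. Hence, if $\xi>1$, convergence fails for all large
$\alpha$.
\end{proof}

\begin{remark}
The bounds on $w$ and $t$ in the proof of Theorem \ref{thm:Piter} hold for every
$y$ with $y^{*}V^{-1}y=1$. So (R) gives
$\xi=\max_{y}|t|/w\le\tilde\lambda_{\max}/\tilde\mu_{\min}$. Since
$s\mapsto s/(s^{2}-1)$ decreases for $s>1$, the interval in Theorem
\ref{thm:sharp}(ii) contains $\mathcal{D}_{V}$. For the special choice $V=W$ we
have $\tilde\mu_{\min}=1/\xi$, and the sufficient conditions of Theorem
\ref{thm:sharp} become those of \cite[Theorem 3.3]{ZW}.
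\end{remark}

\section{Examples}\label{sec:4}

Both examples have $V=I$ and are computed exactly. The first shows that
$\sigma(\alpha)$ is the best possible bound in terms of $\alpha$,
$\lambda_{\max}$ and $\mu_{\min}$. The second shows what is lost by passing to
the norm used in \cite{ZW}.

\begin{example}
Let $W=\lambda I$ and $T=\mathrm{diag}(\mu,-\mu)$, with $\lambda,\mu>0$. By
\eqref{equ:pencil}, the eigenvalues of $G(\alpha)$ are
$(1\pm\iu\alpha/\mu)/(1+\alpha/\lambda)$. Hence $\rho(G(\alpha))=\sigma(\alpha)$
for every $\alpha>0$.
\end{example}

\begin{example}
For $s>1$, let
\[
W=\begin{bmatrix}s&0\\0&1/s\end{bmatrix},\qquad
T=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Then $(T^{-1}W)^{2}=I$, so $\xi=1$ and the method converges for every $\alpha>0$.
On the other hand, $(\alpha I-\iu T)T^{-1}$ is $\sqrt{1+\alpha^{2}}$ times a
unitary matrix, so
\[
\bigl\|W(\alpha I+W)^{-1}(\alpha I-\iu T)T^{-1}\bigr\|_{2}=\sigma(\alpha).
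\]
This is the norm estimated in \cite{ZW}. Even its exact value proves convergence
only on $\mathcal{D}_{I}=(0,2s/(s^{2}-1))$, whose length tends to zero as
$s\to\infty$. For $s=\alpha=3$, equation \eqref{equ:pencil} gives
$(2\zeta-1)(10\zeta-1)+9=0$. Thus $\zeta=(3\pm\iu\sqrt{41})/10$, and
\[
\rho(G(3))=\frac{1}{\sqrt2}<1<\frac{\sqrt{10}}{2}=\sigma(3).
\]
In particular, $\alpha\in\mathcal{D}_{I}$ is necessary for $\sigma(\alpha)<1$ but
not for convergence. The words ``if and only if'' that end the proofs of
\cite[Theorems 2.1 and 3.1]{ZW} should therefore be read as referring to the
bound. The statements of those theorems are not affected.
\end{example}

\section{Conclusion}\label{sec:5}

For real symmetric positive definite $V$ and $W$ and real symmetric nonsingular
$T$, the substitution $y=Tx$ turns the PLHSS eigenvalue problem into
\eqref{equ:Ppencil}, which contains no product of matrices. The convergence
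theorem of Zhang and Wang then follows from one inner product and Rayleigh's
principle. The same formula shows that unconditional convergence is equivalent to
$\rho(T^{-1}W)\le1$, whichever positive definite $V$ is used.

\end{document}
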